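# THE PRIMAL-DUAL ALGORITHM ON TOTALLY UNIMODULAR PROGRAMS: EXPONENTIALLY LONG NUMBERS AND EXPTIME-COMPLETENESS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the primal-dual algorithm of Dantzig, Ford, and Fulkerson in its original form, in which artificial variables may return to the basis. It is started at the zero dual solution and run in exact arithmetic. On totally unimodular $m\times n$ problems with costs 0 and 1, it can make $2^{\Omega(m+n)}$ dual updates and produce fractions with $2^{\Omega(m+n)}$ digits. Deciding which of two given columns it admits first is EXPTIME-complete.

These results hold under the lexicographic rule with right-hand sides at most $n$, and under every pivot rule with nondegenerate right-hand sides of $m+O(\log n)$ binary digits. If artificial variables are deleted on leaving the basis, the same problems take at most $m(m+1)$ dual updates.

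## CONTENTS

1. Introduction
2. The Algorithm and Its Path
3. Linkages
4. A Linkage That Runs a Program
5. Reduction to Unit Lengths
6. The Linear Programs
7. The Bounds
8. Numerical Examples

## 1. INTRODUCTION

Dantzig, Ford, and Fulkerson [4] carried the Hungarian method over from assignment and transportation problems to general linear programs. They regarded the outcome as a form of the simplex method that might save iterations. Zadeh [14] later found networks on which it takes exponentially many steps. His costs are exponentially large, as they must be: the network algorithm keeps its dual variables integral, and its number of dual updates is polynomial in the number of nodes and the largest cost [2, §9.8].

More recent work asks how hard it is to predict such algorithms. Disser and Skutella [7] showed that the successive shortest path and simplex algorithms can implicitly solve any problem in NP. Adler, Papadimitriou, and Rubinstein [1] constructed a pivot rule whose path is PSPACE-complete to predict, and Fearnley and Savani [8] proved PSPACE-completeness for Dantzig's rule. Disser and Mosis [6] have transferred PSPACE-hardness to Wolfe's method. For pivot rules in the sense of [1], PSPACE is also an upper bound, since only the current basis has to be remembered. The primal-dual algorithm is listed in [1] as falling outside that framework.

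We show that neither the good behavior on networks nor the small memory of the simplex method survives in the algorithm of [4]. Its dual solutions can have exponentially many digits, and predicting its course is EXPTIME-complete. The second fact gives an exponential time bound for every deterministic method of prediction, with no unproved hypothesis. We know of no earlier hardness result beyond PSPACE for this algorithm, and of no earlier exponential bound on its dual updates for totally unimodular problems with small costs.

The problems used are close to transportation problems. The costs are 0 and 1. The matrix can be taken to have consecutive ones in each column, so that subtracting adjacent equations gives a minimum cost flow problem [13]. Alternatively, it can be totally unimodular with at most three nonzero entries per column, where a transportation matrix has two. The right-hand side is small if degeneracy is resolved lexicographically. With a longer right-hand side, primal degeneracy disappears and the results hold however the restricted problems are solved.

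The cause is that [4] keeps every artificial variable in every restricted problem. This limits the *rate* at which each dual variable can grow, so a variable that has once been held back never catches up. Its lag stores a number that the basis does not record. We shall do arithmetic with these lags.

Three ingredients are borrowed. The clock of Section 4 uses the doubling of oscillations that underlies Zadeh's networks. Computing with quantities that move at different constant rates is familiar from hybrid systems [3, 9]. The coding of stacks in Section 7 is that of Siegelmann and Sontag [12].

## 2. THE ALGORITHM AND ITS PATH

Let $A$ be an $m\times n$ matrix with columns $a_j$, and let $b\ge0$, $c\ge0$. The primal and dual problems are

$$(1)\qquad \min\{c\cdot x: Ax=b,\ x\ge0\},\qquad \max\{b\cdot\pi: a_j\cdot\pi\le c_j\ \text{for all } j\}.$$

Column $j$ is *tight* at a dual feasible $\pi$ if $a_j\cdot\pi=c_j$. The restricted primal admits only the tight columns. It minimizes $w=\sum\varepsilon_i$ subject to $Ax+\varepsilon=b$ and $x,\varepsilon\ge0$. Its optimal multipliers are the maximizers of $b\cdot\sigma$ over

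$$(2)\qquad \Delta(\pi)=\{\sigma:\ \sigma_i\le1\ \text{for all } i,\quad a_j\cdot\sigma\le0\ \text{for all tight } j\}.$$

The algorithm starts at $\pi=0$. In each *cycle* it solves the restricted primal and stops if $w=0$. Otherwise it makes the *dual update* $\pi\leftarrow\pi+\theta_0\sigma$, where $\theta_0$ is the largest step that preserves dual feasibility. If $\theta_0=\infty$, the primal is infeasible.

In [4] an equation $x_0+\sum x_j=b_0$, with $b_0$ large, is appended to provide a starting point. It has no effect when $c\ge0$. Indeed, its dual variable starts at 0, and each restricted primal has an optimal solution with $x_0>0$, which forces the multiplier of this equation to be 0. We therefore omit it.

We use the following standard facts on total unimodularity [11, Chapter 19]. Consecutive-ones matrices and incidence matrices of directed graphs have the property. It is preserved by adjoining unit rows, unit columns, and negatives of columns. If $A$ has it and $B$ is a basis of $[A\ I]$, then $B^{-1}$ and $B^{-1}A$ have entries $0,\pm1$. A polytope given by a totally unimodular system with integral right-hand side has integral vertices.

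Call (1) a *small problem* if $c\in\{0,1\}^n$, all unit vectors occur among the columns, and it has one of two forms.

**Form I.** $A$ is a 0–1 matrix whose rows can be ordered so that the ones in each column are consecutive, and $b\in\{0,1,\dots,n\}^m$.

**Form II.** $A$ is totally unimodular with at most three nonzero entries in each column, and $b\in\{0,1\}^m$.

Small problems are run with the *lexicographic rule* [5]. That is, each restricted primal is solved, with any choice of entering variables, for

$$(3)\qquad b(\eta)=b+(\eta,\eta^2,\dots,\eta^m)$$

and all sufficiently small $\eta>0$. The run stops when the unperturbed $w$ is zero.

The *companion* of a small problem has the same $A$ and $c$ and the integral right-hand side $2^m b(1/2)$. Both problems have optimal solutions, because of the unit columns and $c\ge0$. For any basis $B$ of $[A\ I]$, each entry of $B^{-1}b(1/2)$ is an integer plus a nonempty signed sum of distinct negative powers of 2, and so is nonzero. Thus every restricted primal of the companion is nondegenerate. Its optimal multipliers are unique, and the sequence of dual solutions does not depend on any pivot rule.

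Throughout, a *path* is continuous and piecewise linear with finitely many pieces, and derivatives are taken from the right. A *corner* is a point where the derivative changes.

**Theorem 1.** *For a small problem, let $\pi(t)$, $0\le t\le1$, be a dual feasible path with $\pi(0)=0$ and derivative $\sigma(t)$. Suppose that*

*(a) for $t<1$, $\sigma(t)$ lexicographically maximizes $(b\cdot\sigma,\sigma_1,\dots,\sigma_m)$ over $\Delta(\pi(t))$, and $b\cdot\sigma(t)>0$;*

*(b) $b$ is a nonnegative combination of the columns tight at $\pi(1)$.*

*Then the dual solutions of the algorithm are $\pi(0)$, the corners of the path in order, and $\pi(1)$, where it stops. The run on the companion begins with the same sequence.*

**Proof.** Fix $t<1$ and write $\sigma=\sigma(t)$. The cone of feasible directions of $\Delta(\pi(t))$ at $\sigma$ is given by a totally unimodular system. Its intersection with $[-1,1]^m$ has integral vertices, so it is generated by vectors $\delta\in\{0,\pm1\}^m$. By (a), for each such $\delta\ne0$ the first nonzero entry of the integral vector $(b\cdot\delta,\delta_1,\dots,\delta_m)$ is negative. Hence $b(\eta)\cdot\delta<0$ for $0<\eta\le1/2$, and $\sigma$ is the unique maximizer of the form $b(\eta)$ over $\Delta(\pi(t))$.

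Since $0\in\Delta(\pi(t))$ and $\sigma\neq0$, this maximum is positive. So is the unperturbed maximum, by (a). Thus either run, if it is at $\pi(t)$, continues in direction $\sigma$.

Let $t+\theta$ be the time of the next corner, or 1 if there is none. Feasibility of the path gives $\theta\le\theta_0$. Suppose $\theta<\theta_0$.

If $t+\theta=1$, then $b\cdot\pi$ could be increased beyond $b\cdot\pi(1)$. But $\pi(1)$ is optimal, by (b) and complementary slackness.

If $t+\theta<1$, the columns tight at $\pi(t+\theta)$ are those tight at $\pi(t)$ that have $a_j\cdot\sigma=0$. Thus $\Delta(\pi(t+\theta))$ arises from $\Delta(\pi(t))$ by deleting inequalities that are strict at $\sigma$. So $\sigma$ is still a maximizer, and uniqueness gives $\sigma(t+\theta)=\sigma$. This is impossible at a corner.

Hence $\theta=\theta_0$, and induction brings both runs to $\pi(1)$. There the unperturbed $w$ vanishes by (b). ∎

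## 3. LINKAGES

We shall design the path in a mechanical model. A *linkage* has finitely many *nodes* $v$, with positions $p_v$ and velocities $q_v$ on a line. One node, the *ground* $o$, has $p_o=q_o=0$. The remaining data, each involving two distinct nodes, are:

- *links* $p_v-p_u\le\ell$, with *lengths* $\ell\ge0$;
- *governors* $q_v-q_u\le s$, with integral *limits* $s\ge0$;
- an ordered list of *aims* $q_v-q_u$, whose pairs $\{u,v\}$ form a connected graph on the nodes.

The *size* is the total number of nodes, links, governors, and aims.

A velocity vector is *admissible* at $p$ if it obeys the governors and has $q_v\le q_u$ for every link $p_v-p_u\le\ell$ that is tight at $p$. A *motion* on $[0,T]$ is a path $p(t)$, with $p(0)=0$, that obeys the links and whose derivative at each $t<T$ lexicographically maximizes the aims among admissible velocities. The maximizer is unique because the aims connect the nodes. The *speed* of a motion is the largest value taken by any $|q_v|$.

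A path that obeys all links and governors automatically has an admissible derivative $q$. To prove that it is a motion, it is enough to check, for each aim, that no admissible $\tilde q$ agreeing with $q$ on the earlier aims does better on this one.

Most nodes will be introduced by *gates*. Suppose earlier aims determine the velocities of $u_1,u_2$ relative to a node $r$, called the *base*. A gate defines a new node $v$ by one of the equations

$$(4)\qquad\begin{aligned}p_v&=\min(p_{u_1},\ p_{u_2}+\ell),& q_v&=\min(q_{u_1}+s_1,\ q_{u_2}+s_2),\\ p_v&=\max(p_{u_1},\ p_{u_2}-\ell),& q_v&=\max(q_{u_1}-s_1,\ q_{u_2}-s_2).\end{aligned}$$

For a minimum, we impose the two upper bounds as links or governors and append the aim $q_v-q_r$. For a maximum, we impose the two lower bounds and append $q_r-q_v$. The two terms may coincide.

A path satisfying a gate's equation obeys its two constraints and passes the test for its aim. For example, in the first equation $q_v=q_{u_i}$ for some $i$ whose link is tight. An admissible $\tilde q$ agreeing on the earlier aims then has

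$$\tilde q_v-\tilde q_r\le\tilde q_{u_i}-\tilde q_r=q_{u_i}-q_r=q_v-q_r.$$

For a minimum of velocities, use the governor that $q$ meets with equality. Maxima are symmetric. The argument is unaffected by any further constraints that the path obeys.

## 4. A LINKAGE THAT RUNS A PROGRAM

Write $x_+=\max(x,0)$. Consider registers $1,\dots,K$ with nonnegative contents $X_1,\dots,X_K$, initially zero. An *instruction* $[j,s,S]$ consists of a register $j$, a number $s\in\{1,2\}$, and a set $S$ of registers not containing $j$. It makes the simultaneous assignments

$$(5)\qquad X_j\leftarrow(X_j-s)_+,\qquad X_v\leftarrow X_v+(1-X_j/s)_+\quad(v\in S).$$

In words, register $j$ drains at rate $s$ for one unit of time, and once it is empty the registers in $S$ fill at rate 1. A *program* is a list of $2^M$ instructions, numbered from 0 and repeated cyclically.

Fix $L\ge M$. We build a linkage that executes $2^L$ instructions during $0\le t\le2^L$. It has a node for each register. To each base $r\in\{o,1,\dots,K\}$ we attach a separate copy of the following clock.

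Introduce nodes $y_k,z_k$, for $k=L,L-1,\dots,0$, by the gates

$$(6)\qquad\begin{aligned}q_{y_L}&=q_r+4,& p_{y_{k-1}}&=\min(p_{y_k},\ p_{z_k}+2^{k+2}),\\ q_{z_L}&=q_r-4,& p_{z_{k-1}}&=\max(p_{z_k},\ p_{y_k}-2^{k+2}).\end{aligned}$$

Let $\Lambda_k(t)$ be the distance from $t$ to the nearest multiple of $2^{k+1}$. Then $\Lambda_L(t)=t$ and $\Lambda_{k-1}=\min(\Lambda_k,2^k-\Lambda_k)$. By induction,

$$p_{y_k}=p_r+4\Lambda_k,\qquad p_{z_k}=p_r-4\Lambda_k.$$

Relative to $r$, therefore, $y_k$ has velocity 4 when binary digit $k$ of $\lfloor t\rfloor$ is 0, and velocity $-4$ when it is 1. For $z_k$ the signs are reversed.

Next put $g_{0,0}=y_L$. For $0\le k<M$ and $0\le i<2^k$, introduce the gates

$$(7)\qquad q_{g_{k+1,i}}=\min(q_{g_{k,i}},q_{y_k}),\qquad q_{g_{k+1,i+2^k}}=\min(q_{g_{k,i}},q_{z_k}).$$

Say that instruction $i$ is *current* when $\lfloor t\rfloor\equiv i\pmod{2^M}$. The relative velocity of $g_{M,i}$ is 4 when $i$ is current and $-4$ otherwise. Finally, for $\beta\in\{-2,-1,0,1\}$, introduce a node $h(r,i,\beta)$ by

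$$(8)\qquad q_{h(r,i,\beta)}=\min(q_{g_{M,i}},\ q_{z_L}+4+\beta).$$

Its velocity is $q_r+\beta$ when $i$ is current and $q_r-4$ otherwise.

Now give each register the link $p_v\ge p_o$. If instruction $i$ is $[j,s,S]$, add the following governors of limit zero:

$$(9)\qquad q_j\ge q_{h(o,i,-s)},\qquad q_v\ge q_{h(o,i,0)}\ \ (\text{registers } v\ne j),\qquad q_v\ge q_{h(j,i,1)}\ \ (v\in S).$$

After the aims of all the clocks, append the aims $q_o-q_v$ for $v=1,\dots,K$.

Consider the path on which the clocks satisfy (6)–(8) and the registers move as follows. While $[j,s,S]$ is current and $p_j>0$, we have $q_j=-s$ and the other registers rest. Once $p_j=0$, we have $q_v=1$ for $v\in S$ and the other registers rest. This carries out (5).

Register velocities lie in $[-2,1]$. So the governors (9) of an instruction that is not current, which read $q_v\ge q_r-4$, are satisfied. The governors of the current instruction and the links $p_v\ge0$ are satisfied as well. The clock aims pass their tests by Section 3.

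If an admissible $\tilde q$ agrees with $q$ on all clock aims, then

$$\tilde q_j\ge-s,\qquad \tilde q_j\ge0\ \text{ if } p_j=0,\qquad \tilde q_v\ge0\ \ (v\ne j),\qquad \tilde q_v\ge\tilde q_j+1\ \ (v\in S).$$

Hence $\tilde q_v\ge q_v$ for every register, and the remaining aims pass too. Observe also that the node $y_0$ of the ground's clock reverses at every integral time. We have proved the following.

**Theorem 2.** *For a program of $2^M$ instructions on $K$ registers and any $L\ge M$, there is a linkage of size $O(K(L+2^M))$ with limits at most 5 and lengths in $\{0,1,2,4,\dots,2^{L+2}\}$. It has a motion on $[0,2^L]$ of speed at most 6, with a corner at each interior integer. At each integral time $t$ the register nodes are at the contents of the registers after $t$ instructions, and they move monotonically in between.*

## 5. REDUCTION TO UNIT LENGTHS

The lengths will become costs, and so far they are exponentially large. We next make a linkage with lengths 0 and 1 manufacture scaled copies of them before the program starts.

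**Theorem 3.** *Suppose a linkage of size $Z$ has limits at most 5, lengths in $\{0,1,2,4,\dots,2^R\}$, and a motion $p$ on $[0,2^{R-2}]$ of speed at most 6. Then there is a linkage of size $O(Z+R)$, containing the old nodes, with lengths in $\{0,1\}$ and limits in $\{1,\dots,16\}$. It has a motion $p^*$ on $[0,1]$ of speed at most 17, in which the old nodes rest until time $7/8$ and thereafter*

$$(10)\qquad p^*_v\big(\tfrac78+2^{-R-1}\tau\big)=2^{-R}p_v(\tau).$$

*Each old link of positive length has a counterpart that is slack until time $7/8$, and afterwards is tight exactly when the old link is tight at the corresponding $\tau$.*

**Proof.** We first work on $0\le t\le2$ and allow limits from 0 to 8. All new gates have base $o$.

*Timing.* The gates $q_{E_0}=8$ and $p_{E_i}=\max(p_o,\ p_{E_{i-1}}-1)$ give $p_{E_i}=(8t-i)_+$ for $i\le14$. Their mirror images give nodes $\bar E_i$ at $-(8t-i)_+$.

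*Constants.* Put $D_0=o$ and introduce

$$(11)\qquad q_F=-2,\qquad p_{G_k}=\max(p_F,\ p_{D_k}-1),\qquad q_{D_{k+1}}=\max(q_{G_k},\ -1)\qquad(0\le k<R).$$

With $\alpha_k=1-2^{-k}$, we claim that

$$(12)\qquad p_{D_k}=-\min(t,\alpha_k).$$

This holds for $k=0$. If it holds for $k$, then

$$p_{G_k}=-\min(2t,\ t+1,\ \alpha_k+1)=-\min(2t,\ \alpha_k+1).$$

So $G_k$ has velocity $-2$ until time $(\alpha_k+1)/2=\alpha_{k+1}$, and then rests. Hence $D_{k+1}$ has velocity $-1$ until that time, and then rests. This proves (12).

Introduce also $p_{H_k}=\max(p_{D_k},\ p_{E_8}-1)$ for $0\le k\le R$. Then $H_k$ coincides with $D_k$ for $t\le1$, is never below it, and is at $8t-9$ for $t\ge7/4$.

*The old linkage.* Keep the old governors and the links of length zero. For each old node $v\neq o$ add the two links

$$(13)\qquad p_{\bar E_{14}}\le p_v\le p_{E_{14}}.$$

Replace each old link $p_v-p_u\le2^{R-k}$ by a new node $u'$, used for this link only, and the constraints

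$$(14)\qquad q_{u'}\le q_u,\qquad p_{u'}\le p_{H_k},\qquad p_v-p_{u'}\le1.$$

The last of these is the counterpart of the old link. List first the aims of the new gates, then the aims $q_{u'}-q_u$, and then the old aims.

The proposed motion is as follows. The new gates satisfy their equations. An old node $v$ rests until $7/4$ and is at $2^{-R}p_v(\tau)$ at time $7/4+2^{-R}\tau$, so its velocities are the old ones. Each $u'$ is at the position of $u$ minus $\min(t,\alpha_k)$.

This path obeys all governors and the links of length zero. The old nodes are within $6(t-7/4)_+$ of the ground. This gives (13) and, with the stated properties of $H_k$, the second constraint of (14). Until time $7/4$ the left side of the third constraint is at most $\alpha_k<1$. Afterwards that constraint says that the position of $v$ exceeds that of $u$ by at most $1-\alpha_k=2^{-k}$, which is the old link scaled by $2^{-R}$. So all links hold, and counterparts are tight when asserted.

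Let $\tilde q$ be admissible and agree with the path's velocity $q$ on the aims of the new gates.

If $t<7/4$, the links (13) force $\tilde q_v=0$ on all old nodes. Then (14) gives $\tilde q_{u'}\le0$. It gives $\tilde q_{u'}\le-1$ when $t<\alpha_k$, since the link to $H_k$ is then tight. The path attains these bounds.

If $t\ge7/4$, then $\tilde q_{u'}-\tilde q_u\le0=q_{u'}-q_u$. When equality holds for every $u'$, the restriction of $\tilde q$ to the old nodes is admissible for the old linkage at the corresponding time. It therefore cannot improve lexicographically on the old aims.

Thus the path is a motion, of speed at most 8.

*Final adjustments.* Doubling all limits doubles the set of admissible velocities, so the same path is traversed on $[0,1]$ with speed at most 16. Then replace each governor $q_v-q_u\le0$ by a new node $u''$ and the governors

$$q_u-q_{u''}\le1,\qquad q_v-q_{u''}\le1.$$

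Put the aim $q_u-q_{u''}$ at the head of the list, and let $u''$ move with velocity $q_u-1$. The new aims attain their upper bound 1, and any admissible velocity that does likewise obeys the replaced governors. The extended path is the required motion. ∎

## 6. THE LINEAR PROGRAMS

Take a linkage with lengths in $\{0,1\}$, limits in $\{1,\dots,16\}$, and a motion $p$ on $[0,1]$ of speed at most 17. We turn its links into columns and its governors into the inequalities $\sigma_i\le1$ of (2).

Form a sequence of nodes $v_0,\dots,v_E$ as follows. List all nodes; then list $u,v$ for each governor $q_v-q_u\le s$ and for each aim $q_v-q_u$; then list all nodes again. To the step from $v_{e-1}$ to $v_e$ assign a *block* of $s_e$ rows. Here $s_e=s$ for the step listed for a governor of limit $s$, and $s_e=34$ for every other step.

Call the last row of each block its *working row*, and the others *spacers*. For the purposes of (3), number the rows so that the working rows of the aims come first, in the order of the aims. Define

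$$(15)\qquad \pi_i(t)=\begin{cases}t&\text{if } i \text{ is a spacer},\\ p_{v_e}(t)-p_{v_{e-1}}(t)-(s_e-1)t&\text{if } i\text{ is the working row of block } e.\end{cases}$$

Since $q_{v_e}-q_{v_{e-1}}\le s_e$, every derivative is at most 1. In particular $\pi_i(t)\le t$.

**Form I.** Let $S_e(\pi)$ be the sum of the $\pi_i$ in the first $e$ blocks. Let $f(v)$ and $g(v)$ be the first and last places of $v$ in the sequence. The dual constraints are

$$(16)\qquad S_e(\pi)-S_{f(v_e)}(\pi)\le0\qquad\text{whenever } e>f(v_e),$$

$$(17)\qquad S_{g(v)}(\pi)-S_{f(u)}(\pi)\le\ell\qquad\text{for each link } p_v-p_u\le\ell,$$

$$(18)\qquad \pi_i\le1\qquad\text{for each row } i.$$

Since always $g(v)>f(u)$, each column consists of consecutive ones in the block order. Let $b$ be the sum of the columns (16) and the unit columns of the spacers. This is a small problem of Form I.

On the path (15) we have $S_e=p_{v_e}-p_{v_0}$. Hence the path is dual feasible, the columns (16) are always tight, and a column (17) is tight exactly when its link is. The unit columns of the spacers first become tight at $t=1$. This gives condition (b) of Theorem 1.

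For condition (a), let $t<1$ and $\sigma\in\Delta(\pi(t))$. Then $b\cdot\sigma$ is at most the number of spacers, which is positive. Equality holds exactly when $\sigma_i=1$ on the spacers and $S_e(\sigma)=S_{f(v_e)}(\sigma)$ for all $e$. The derivative of (15) satisfies these conditions. For any $\sigma\in\Delta(\pi(t))$ that satisfies them, put

$$\tilde q_v=S_{f(v)}(\sigma)-S_{f(o)}(\sigma).$$

On the working row of block $e$ we then have

$$(19)\qquad \sigma_i=\tilde q_{v_e}-\tilde q_{v_{e-1}}-(s_e-1).$$

The bounds $\sigma_i\le1$ show that $\tilde q$ obeys the governors. The tight columns (17) supply the remaining conditions for admissibility. By (19), the first coordinates of $\sigma$ are the aims of $\tilde q$, each diminished by 33. They are lexicographically largest only when $\tilde q=q$, in which case $\sigma$ is the derivative of (15). This proves (a).

**Form II.** Regard the rows of block $e$ as the arcs of a directed path from $v_{e-1}$ to $v_e$ through new inner nodes. Place the $k$th inner node at $p_{v_{e-1}}+kt$. Add a further path of 50 spacers from $o$ to a new node $\hat o$, with its $k$th node at $kt$. Then each $\pi_i(t)$ is the position of the head of arc $i$ minus that of its tail, and no velocity exceeds 50.

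Introduce one more row, with dual variable $\lambda_v$, for each node $v\ne\hat o$ of this connected graph, and put $\lambda_{\hat o}=0$. All added rows are numbered last. The dual constraints are

$$(20)\qquad \pm(\pi_i-\lambda_{\mathrm{head}(i)}+\lambda_{\mathrm{tail}(i)})\le0\ \text{ for each arc},\qquad \lambda_v-\lambda_u\le\ell\ \text{ for each link},$$

together with the upper bound 1 on every variable. Let $b$ be 1 on the spacers and 0 elsewhere. The matrix comes from an incidence matrix by deleting a row and adjoining unit rows, negatives of columns, and unit columns. So this is a small problem of Form II.

Extend (15) by $\lambda_v(t)=p_v(t)-50t$, whose derivative is nonpositive. The path is dual feasible and satisfies (b) as before. On $\Delta$, the form $b\cdot\sigma$ is largest exactly when all spacers have $\sigma_i=1$. For such a $\sigma$, let $\tilde q_v$ be its $\lambda_v$ coordinate minus its $\lambda_o$ coordinate. The arc constraints are always tight, and summing them along a block gives (19). Thus $\tilde q$ is admissible. It determines $\sigma$, since the graph is connected and $\lambda_{\hat o}=0$. Condition (a) follows as in Form I.

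We collect these facts.

**Theorem 4.** *Suppose a linkage of size $Z$ has lengths in $\{0,1\}$, limits in $\{1,\dots,16\}$, and a motion on $[0,1]$ of speed at most 17. Then there is a small problem of either form, with $m+n=O(Z)$, having a path that satisfies the hypotheses of Theorem 1. The position of each node is a fixed integral linear combination of the dual variables. Each link has a column that is tight exactly when the link is, and some column first becomes tight at $t=1$.*

The constructions of Theorems 2, 3, and 4 take time polynomial in the size of what they produce. None requires knowledge of the motion.

## 7. THE BOUNDS

Apply Theorems 2, 3, 4, and 1 in turn, with $R=L+2$. From a program we obtain a small problem with

$$(21)\qquad m+n=O(K(L+2^M)).$$

Every corner of the motion is a corner of the dual path, so the algorithm makes at least $2^L$ updates. If $X_v$ is the content of a register after $2^L$ instructions, then $2^{-R}X_v$ is an integral combination of the components of the final dual solution.

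**Theorem 5.** *For every $N\ge1$ there is a small problem of either form, with $m+n=O(N)$, on which the algorithm with the lexicographic rule makes at least $2^N$ dual updates, each strictly increasing the dual objective. The optimal dual solution returned has a component whose denominator, in lowest terms, is divisible by $2^{2^N}$. On the companion the algorithm passes through all the same dual solutions, however the restricted primals are solved.*

**Proof.** Use the program

$$(22)\qquad [1,2,\{2\}],\qquad[2,2,\{1\}]$$

and $L=N+1$. After $k$ instructions the register to be drained next holds $\xi_k$ and the other is empty, where $\xi_0=0$ and $\xi_{k+1}=1-\xi_k/2$. By induction, for $k\ge1$ the number $\xi_k$ is an odd integer divided by $2^{k-1}$.

Taking $k=2^L$, we find an integral combination of the final dual variables whose denominator is divisible by $2^{2^N}$. These variables are rational, so one of them has a denominator divisible by the same power of 2. The other assertions follow from Theorem 1. ∎

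By comparison, every vertex of the dual polyhedron of these problems is integral, with entries between $-m$ and $m$.

Before turning to prediction, we bound the run from above and show that the return of artificial variables is essential. The *deleting variant* starts from the artificial basis and solves each restricted primal from the preceding basis by any finite simplex rule. It removes an artificial variable permanently when that variable leaves the basis. Its two ways of stopping remain valid, by complementary slackness and Farkas' lemma. The count in part (b) below is of a kind familiar from parametric network problems [10], and is included for contrast.

**Theorem 6.** *Consider a small problem or its companion.*

*(a) The original algorithm, run as in Section 2, takes at most $2^{m+n}$ cycles, and its numbers have $O(2^{m+n}\log(m+1))$ digits.*

*(b) The deleting variant makes at most $m(m+1)$ dual updates, and its dual solutions have denominators at most $m$.*

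**Proof.** Let $B$ be the optimal basis of a restricted primal, and let $f$ be the 0–1 vector marking its artificial columns. Then $\sigma=B^{-T}f$. Both $\sigma_i$ and $\rho_j=a_j\cdot\sigma=f\cdot B^{-1}a_j$ are integers of absolute value at most $m$.

(a) In the absence of degeneracy, $w$ (perturbed, in the lexicographic case) decreases from cycle to cycle, so no basis recurs [4, proof of Theorem 3]. This bounds the number of cycles. Each step has length $(c_j-a_j\cdot\pi)/\rho_j$ for some $j$ with $1\le\rho_j\le m$. It therefore multiplies a common denominator of $\pi$ by at most $m$, and multiplies $1+\max|\pi_i|$ by at most $1+m^2$.

(b) Let $t$ be the sum of the step lengths so far. An artificial variable still in the basis has always been there, so its row has $\pi_i=t$. The other basic columns are tight. Hence

$$\pi=B^{-T}\bar c+t\sigma,$$

where $\bar c$ lists the costs of the basic columns, with zero for the artificial ones. The next step, if finite, brings the sum to

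$$t'=\frac{c_j-\bar c\cdot B^{-1}a_j}{\rho_j}$$

for some $j$ with $\rho_j>0$. The numerator lies in $\{1,\dots,m+1\}$ and the denominator in $\{1,\dots,m\}$. The sums increase strictly, and $B^{-T}\bar c$ and $\sigma$ are integral. Both assertions follow. ∎

Thus the worst case for the original algorithm on these problems is $2^{\Theta(m+n)}$, in cycles and in digits.

**Theorem 7.** *For either form, each of the following questions is EXPTIME-complete under polynomial-time many-one reductions.*

*(a) Given a small problem and a column $j$, is $j$ tight at the dual solution returned under the lexicographic rule?*

*(b) Given a small problem and columns $j,k$, does $j$ become tight at an earlier cycle than $k$ under the lexicographic rule?*

*(c) Given the companion of a small problem and columns $j,k$, does $j$ become tight at an earlier cycle than $k$?*

*Moreover, there is a constant $\gamma>0$ such that no deterministic Turing machine decides any of them in time $O(2^{\gamma(m+n)})$.*

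**Proof.** By Theorem 6(a), the run can be simulated in exponential time. For hardness we write a program that simulates a machine.

*Arithmetic.* We name registers by their contents. Let $T$ be an empty scratch register and let $x\in[0,1]$. The following effects are immediate from (5), and each sequence leaves $T$ empty.

| Instructions | Effect |
|---|---|
| $[T,1,\{y\}]$ | adds 1 to $y$ |
| $[x,1,\{T\}],\ [T,1,\{x,y\}]$ | adds $x$ to another register $y$, preserving $x$ |
| $[x,2,\{T\}],\ [T,1,\{x\}]$ | halves $x$ |
| $[y,2,\emptyset]$ | clears $y$, if $y\le2$ |

Given $x,y\in[0,1]$, add both to an empty register $U$, apply $[U,1,\{z\}]$ with $z$ empty, and clear $U$. This puts $\mu(x,y)=(1-x-y)_+$ in $z$. We obtain in turn

$$1-x=\mu(x,0),\qquad x\oplus y=\min(1,x+y)=1-\mu(x,y),\qquad x\ominus y=(x-y)_+=\mu(1-x,y).$$

Any fixed expression in these operations, halving, and the constants 0 and 1 can thus be evaluated with a fixed number of instructions and registers.

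*Stacks.* Following [12], code a binary stack $\beta_1\beta_2\dots\beta_k$, read from the top, by

$$x=\sum_i(2\beta_i+1)4^{-i}.$$

The empty stack has $x=0$. Otherwise $x\in[\frac14,\frac12)$ if the top is 0, and $x\in[\frac34,1)$ if it is 1. Put $Q(x)=x\oplus x\oplus x\oplus x$. Then:

- $Q(x)$ is the 0–1 flag for a nonempty stack;
- $Q(x\ominus\frac12)$ is the flag for top symbol 1;
- pushing $\beta$ gives $\frac x4\oplus\frac{2\beta+1}4$;
- popping a known top symbol $\beta$ gives $Q(x\ominus\frac{2\beta+1}4)$.

Boolean operations on flags are supplied by $\oplus$ and $1-x$. The product of $x$ and a flag $\varphi$ is $x\ominus(1-\varphi)$, so definition by cases is available. Hence one step of a fixed deterministic machine with two binary stacks, its state being held in flags, takes a fixed number of instructions.

*The reduction.* Let $\mathcal L$ be a language of binary words $\omega$ decidable in time $2^{O(|\omega|)}$. A fixed machine with two binary stacks decides it within a bound of the same form, starting with $\omega$ on its first stack. Arrange that, if it accepts, it spends exactly one step in a state *yes*, and that after either decision it idles forever.

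Add an initial state, represented by all state flags being zero, whose one step loads the first stack from a register $W$. One pass of the program does three things:

1. It clears $W$ and builds the code of $\omega$ there by $|\omega|$ pushes.
2. It performs one step of the machine.
3. It adds the flag of *yes* to a register $Y$ used for nothing else.

Pad the list to a power of two with the idle instruction $[T,1,\emptyset]$. Then $K=O(1)$ and $2^M=O(|\omega|)$. Choose $L=O(|\omega|)$ so that the machine is idle before the last pass begins.

In the motion of Theorem 2, the node $Y$ stays at 0 if $\omega\notin\mathcal L$. If $\omega\in\mathcal L$, it rises to 1 before the end and stays there. Add the link $p_Y-p_o\le1$. The path obeys this link and so is still a motion.

Now apply Theorems 3 and 4. Let $j$ be the column of the counterpart of the added link, and let $k$ be a column that first becomes tight at $t=1$.

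If $\omega\notin\mathcal L$, then $j$ is slack on the whole dual path. If $\omega\in\mathcal L$, it is tight from some time $t<1$ onward. In that case it is tight at an iterate preceding $\pi(1)$, since a constraint tight in the interior of a feasible segment is tight on the entire segment. By Theorem 1, each of (a), (b), (c) has the answer yes exactly when $\omega\in\mathcal L$.

The reduction takes polynomial time, and $m+n=O(|\omega|)$ by (21). Every language in EXPTIME reduces by padding to one decidable in time $2^{O(|\omega|)}$, which proves completeness. By the deterministic time hierarchy theorem, some such language is not decidable in time $O(2^{|\omega|})$. Applying the reduction to it gives the constant $\gamma$. ∎

In particular, unless PSPACE = EXPTIME, no procedure with polynomial memory can reproduce the order in which the algorithm admits columns. This includes every simplex rule that works in polynomial space.

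Two limits of these results should be noted. The companions are free of primal degeneracy, but many dual constraints may be tight at once, and we make no claim about perturbed costs or rounded arithmetic. Also, Theorem 6(b) counts dual updates, and does not bound the simplex pivots within a restricted primal.

## 8. NUMERICAL EXAMPLES

**Example I.** This problem shows a lag being stored. For brevity it uses costs up to 2. Take $b=(2,2,2,2,1)$ and the dual constraints

$$\pi_1\le2,\quad\pi_2\le2,\quad\pi_3\le1,\quad\pi_4\le1,\quad-\pi_1-\pi_2+\pi_3+\pi_4+\pi_5\le0.$$

The run is given in Table 1. Every step has length 1.

Table 1. THE RUN FOR EXAMPLE I

| Cycle | $\pi$ | Tight columns | $\sigma$ | $w$ | $b\cdot\pi$ |
|---|---|---|---|---|---|
| 0 | (0,0,0,0,0) | 5 | (1,1,1,1,0) | 8 | 0 |
| 1 | (1,1,1,1,0) | 3,4,5 | (1,1,0,0,1) | 5 | 8 |
| 2 | (2,2,1,1,1) | 1,2,3,4 | (0,0,0,0,1) | 1 | 13 |
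| 3 | (2,2,1,1,2) | all | | 0 | 14 |

The variable $\varepsilon_5$ leaves the basis in cycle 0 and returns in cycle 1. From then on $\pi_5=t-1$, where $t$ is the total step length, so the lag records how long $\pi_5$ was held back. The deleting variant instead takes $\sigma=(1,1,0,0,2)$ in cycle 1, and the lag is erased.

**Example II.** Table 2 gives the first contents of the registers under the program (22).

Table 2. THE REGISTERS FOR THEOREM 5

| Instructions executed | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $X_1$ | 0 | 0 | 1/2 | 0 | 5/8 | 0 | 21/32 |
| $X_2$ | 0 | 1 | 0 | 3/4 | 0 | 11/16 | 0 |

Each instruction after the first adds a binary digit. Raising $L$ by one doubles the number of instructions executed, at the price of a bounded number of rows and columns.
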